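# Optimal Covariance Steering up to the Boundary of the Reachable Set for Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns finite-horizon covariance steering for a discrete-time linear system with independent additive noise and a standard quadratic cost. A unique optimal control is known to exist under invertibility, controllability, and noise-range assumptions, for targets in the interior of the reachable set. First, we allow arbitrary system matrices, an arbitrary initial covariance, and randomized controls, and we give a necessary and sufficient condition for the optimal control to be unique at every reachable target, boundary included. Under this condition, the optimal control is an affine state feedback whose gains are limits of Riccati gains. The condition holds whenever the state matrices and the initial covariance are nonsingular. Then, for controllable systems with these two properties, we prove a dichotomy decided by an explicit subspace condition. Either the optimal control is Hölder continuous on bounded sets of reachable targets, with sharp exponent 1/2, or both the optimal control and the optimal cost are discontinuous.

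**Index Terms**—Covariance steering, facial reduction, Riccati difference equation, Hölder continuity.

## I. Introduction

Covariance control treats the uncertainty of the state as a quantity to be assigned by feedback. The subject began with stationary covariance assignment [1]. Finite-horizon problems were later studied in continuous time [2] and in discrete time [3], [4], and exact semi-definite programming formulations were found for the latter [5], [6].

The basic existence and uniqueness result in discrete time is due to Liu, Rapakoulias, and Tsiotras [7, Theorem 1]. It has five hypotheses:

- the state matrices are invertible;
- the system is controllable;
- the remaining inputs can cancel every disturbance except the last;
- the initial covariance is positive definite;
- the target strictly exceeds the covariance of the last disturbance.

The third, which we call the noise-range assumption, excludes every underactuated system with nonsingular noise and a horizon of at least two steps. The fifth excludes the boundary of the reachable set, where the tightest achievable specifications lie.

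Several other works bear on these restrictions. The reachable set is described for general systems in [8]. For Markov jump systems with nonsingular state matrices and additive noise, an affine optimal control is obtained in [9] under the assumption that an optimal control exists. For covariance-monotonic constraints, such as upper bounds, optimal history-affine policies are shown in [10] to have Markovian realizations. A steering theory for matrix-valued systems, based on a multiplier for the terminal constraint, is developed in [11]. Singular endpoint covariances in continuous time are treated in [12]. To our knowledge, none of these works decides uniqueness on the boundary of the reachable set, where such a multiplier need not exist, or determines the behavior of the optimal control near that boundary.

Our contributions are the following. First, for arbitrary system matrices and initial covariance, we prove that every reachable target has exactly one optimal control among randomized causal controls if and only if the system has no *blind chain* (Theorem 1). This condition is checked by rank computations, and it yields the optimal control in state-feedback form. In particular, the second, third, and fifth hypotheses above can be replaced by reachability of the target (Corollary 1). Second, for controllable systems with invertible state matrices and positive definite initial covariance, we characterize when the optimal control is continuous on the whole reachable set. We show that it is then Hölder continuous on bounded sets, with sharp exponent 1/2 (Theorem 2).

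We use three ideas from earlier work: the decomposition of the problem by noise source [3], [8], facial reduction [13], and the eigenbasis estimate behind the square-root inequalities of [14], [15].

Section II states the problem. Section III treats existence, uniqueness, and the feedback form, and Section IV treats dependence on the target. Section V gives examples. Three proofs are deferred to the Appendices.

## II. Problem Formulation

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, and $w_k\in\mathbb R^q$. The vectors $x_0,w_0,\dots,w_{N-1}$ are independent. Each $w_k$ has zero mean and identity covariance, and $x_0$ has mean $\bar\mu_0$ and covariance $\bar\Sigma_0\succeq0$. The matrices $A_k,B_k,D_k$ are arbitrary.

Write $x_0-\bar\mu_0=E_0\zeta_0$ and $D_{i-1}w_{i-1}=E_i\zeta_i$ for $i=1,\dots,N$, where $E_i$ has full column rank and $\zeta_i$ has identity covariance. We call $\zeta_i$ the $i$th *source*. If a source is absent, then $E_i$ has no columns and we write $E_i=0$.

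Let $\eta$ be an independent uniform random variable, and let $\mathcal F_k=\sigma(\eta,\zeta_0,\dots,\zeta_k)$. A *control* is a sequence of square-integrable, $\mathcal F_k$-measurable vectors $u_k$. Equivalently, $u_k$ is a square-integrable function of $\eta,x_0,\dots,x_k$. Controls that agree almost surely are identified. The terminal constraint and the cost are

$$\mathbb E[x_N]=\bar\mu_N,\qquad \operatorname{Cov}(x_N)=\bar\Sigma_N, \tag{2}$$

$$J=\mathbb E\sum_{k=0}^{N-1}\big(x_k^\top Q_kx_k+u_k^\top R_ku_k\big),\qquad Q_k\succeq0,\ R_k\succ0. \tag{3}$$

Let $\Phi_A(k,i)=A_{k-1}\cdots A_i$, with $\Phi_A(i,i)=I$, and define

$$V_i=\sum_{k=i}^{N-1}\operatorname{range}\Phi_A(N,k+1)B_k,\qquad V_0\supseteq\dots\supseteq V_N=\{0\}, \tag{4}$$

$$M_i(\Sigma)=\Sigma-\sum_{l=i}^N\Phi_A(N,l)E_lE_l^\top\Phi_A(N,l)^\top. \tag{5}$$

Throughout, the target mean is reachable, that is, $\bar\mu_N-\Phi_A(N,0)\bar\mu_0\in V_0$. Let $\mathcal R$ be the set of covariances of $x_N$ produced by controls. A sign condition on a symmetric matrix "on a subspace" refers to its quadratic form restricted to that subspace. The next result is [8, Theorem 3], and Appendix A gives a short proof.

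**Lemma 1.** A symmetric $\Sigma$ belongs to $\mathcal R$ if and only if $M_0(\Sigma)=0$ on $V_0^\perp$ and $M_i(\Sigma)\succeq0$ on $V_i^\perp$ for $i=1,\dots,N$.

**Optimal Covariance Steering Problem:** Given $\bar\Sigma_N\in\mathcal R$, minimize (3) over all controls that satisfy (2).

We write $W^+$ for the pseudo-inverse, $\|\cdot\|$ for the Frobenius norm, and $\|u\|^2=\sum_k\mathbb E|u_k|^2$.

## III. Existence & Uniqueness of the Optimal Control

The main theorem is stated in terms of the Riccati recursion

$$\begin{aligned}S_k&=R_k+B_k^\top\Pi_{k+1}B_k,\qquad K_k=-S_k^{-1}B_k^\top\Pi_{k+1}A_k,\\ \Pi_k&=Q_k+A_k^\top\Pi_{k+1}A_k-K_k^\top S_kK_k.\end{aligned} \tag{6}$$

Let $\Pi_k^\circ,S_k^\circ,K_k^\circ$ be its solution with $\Pi_N=0$, for which $S_k^\circ\succ0$. Let $\Psi$ be the transition matrix of $A_k+B_kK_k^\circ$, and set

$$F_i=\Psi(N,i)E_i,\quad \Gamma_k=\Psi(N,k+1)B_k(S_k^\circ)^{-1/2},\quad W_i=\sum_{k=i}^{N-1}\Gamma_k\Gamma_k^\top. \tag{7}$$

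Feedback acts only through the inputs, so

$$\operatorname{range}W_i=V_i,\qquad \operatorname{range}\big(F_i-\Phi_A(N,i)E_i\big)\subseteq V_i. \tag{8}$$

In particular, $M_i(\Sigma)=\Sigma-\sum_{l\ge i}F_lF_l^\top$ on $V_i^\perp$.

**Definition 1.** A *blind chain* is a sequence $z_0,\dots,z_j\in\mathbb R^n$, with $0\le j\le N-1$, such that

- (a) $F_i^\top z_i=0$ for $i=0,\dots,j$;
- (b) for $i=1,\dots,j$, either $z_i=z_{i-1}$ or $z_i-z_{i-1}\in V_i^\perp\setminus V_{i-1}^\perp$;
- (c) $\Gamma_j^\top z_j\ne0$.

A constant blind chain is a terminal direction that the input at time $j$ affects but that no source observed by then excites. The jumps in (b) account for randomness that a boundary target forces the controller to remove.

For $\Sigma\in\mathcal R$, define

$$\mathcal N_i(\Sigma)=\{m\in V_i^\perp:m^\top M_i(\Sigma)m=0\},\quad \Theta(\Sigma)=\sum_{i=0}^NP_{\mathcal N_i(\Sigma)},\quad \mathcal V(\Sigma)=\ker\Theta(\Sigma), \tag{9}$$

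where $P_{\mathcal N}$ is the orthogonal projection onto $\mathcal N$. By Lemma 1, each $\mathcal N_i$ is a subspace and $\mathcal N_0=V_0^\perp$. Thus $\mathcal V=(\sum_i\mathcal N_i)^\perp\subseteq V_0$.

**Theorem 1.** For system (1) with any $\bar\Sigma_0\succeq0$, the following hold.

i) An optimal control exists for every $\bar\Sigma_N\in\mathcal R$.

ii) The optimal control is unique for every $\bar\Sigma_N\in\mathcal R$ if and only if there is no blind chain.

iii) Suppose there is no blind chain, and let $\bar\Sigma_N\in\mathcal R$. There is a symmetric $\Lambda$ such that (6) with $\Pi_N=\Lambda+t\,\Theta(\bar\Sigma_N)$ has $S_k(t)\succ0$ for all $k$ and all large $t$. The gains $K_k(t)$ converge as $t\to\infty$, and the optimal control is

$$u_k^*=K_k^*(x_k-\mu_k)+\bar u_k,\qquad K_k^*=\lim_{t\to\infty}K_k(t). \tag{10}$$

Here $(\mu_k,\bar u_k)$ is the unique optimal transfer from $\bar\mu_0$ to $\bar\mu_N$ for the noise-free system.

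**Corollary 1.** Every $\bar\Sigma_N\in\mathcal R$ has a unique optimal control, given by (10), in each of the following cases:

- (a) all $A_k$ are invertible and $\bar\Sigma_0\succ0$;
- (b) $\operatorname{range}B_k\subseteq\operatorname{range}A_kE_k$ for $k=0,\dots,N-1$.

**Remark 1.** The hypotheses of [7, Theorem 1] include $V_0=\mathbb R^n$, $\operatorname{range}\Phi_A(N,i)E_i\subseteq V_i$ for $1\le i<N$, and $\bar\Sigma_N\succ D_{N-1}D_{N-1}^\top$. They give $\bar\Sigma_N\in\mathcal R$ and $\Theta=0$, so (10) reduces to the Riccati feedback of [7].

**Remark 2.** The variable $\eta$ serves only to make $L^2(\mathcal F_0)$ infinite-dimensional. It can be omitted when $x_0$ has infinite support, for example when $x_0$ is Gaussian and $\bar\Sigma_0\ne0$. If there is no blind chain, then (10) does not use $\eta$. It is therefore the unique optimal nonrandomized control for any law of $x_0$.

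**Remark 3.** Blind chains can be detected as follows. Fix $j$. For $\mathcal J\subseteq\{1,\dots,j\}$, let $\mathcal Z_{\mathcal J}$ be the linear space of sequences that satisfy (a), with $z_i-z_{i-1}\in V_i^\perp$ for $i\in\mathcal J$ and $z_i=z_{i-1}$ otherwise. Start with $\mathcal J=\{1,\dots,j\}$. Repeatedly delete any $i$ for which $z_i-z_{i-1}\in V_{i-1}^\perp$ throughout $\mathcal Z_{\mathcal J}$. No deletion loses a blind chain, and a generic element of the final space satisfies (b). Hence a blind chain ending at $j$ exists exactly when $\Gamma_j^\top z_j$ is not identically zero on that space.

The proof has four parts. We first reduce the problem to a finite-dimensional one. Next, we derive optimality conditions that remain valid on the boundary of $\mathcal R$. We then identify their degeneracy with blind chains, and finally we construct the feedback.

### A. Reduction to a Matrix Problem

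The cost and the constraints split into a part involving the means and a part involving the centered variables. The first is a feasible, strictly convex quadratic program in $\bar u_k=\mathbb E[u_k]$, so it has a unique solution. From now on, all means are zero.

Put $v_k=(S_k^\circ)^{1/2}(u_k-K_k^\circ x_k)$. This is an affine change of control, continuous in both directions. Completing squares gives, for a constant $J^\circ$,

$$J=J^\circ+\sum_k\mathbb E|v_k|^2,\qquad x_N=\sum_{i=0}^NF_i\zeta_i+\sum_{k=0}^{N-1}\Gamma_kv_k. \tag{11}$$

For $y\in V_i$, the minimum of $\sum_{k\ge i}|v_k|^2$ subject to $\sum_{k\ge i}\Gamma_kv_k=y$ is $y^\top W_i^+y$. It is attained only at $v_k=\Gamma_k^\top W_i^+y$. Consequently,

$$W_i^+\succeq W_0^+\quad\text{on }V_i. \tag{12}$$

Let $\mathcal H_0$ be the zero-mean subspace of $L^2(\mathcal F_0)$, and let $\mathcal H_i=L^2(\mathcal F_i)\ominus L^2(\mathcal F_{i-1})$ for $i\ge1$. These spaces are mutually orthogonal, and the entries of $\zeta_i$ are orthonormal in $\mathcal H_i$.

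A *pair* $(X,Z)$ consists of $X=[X_0\ \cdots\ X_N]$ with $\operatorname{range}(X_i-F_i)\subseteq V_i$, and of $Z\succeq0$ with $\operatorname{range}Z\subseteq V_0$. Its *covariance* is $XX^\top+Z$, and its *cost* is

$$c(X,Z)=\sum_i\operatorname{tr}\big[(X_i-F_i)^\top W_i^+(X_i-F_i)\big]+\operatorname{tr}(W_0^+Z). \tag{13}$$

**Proposition 1.** Let $(X,Z)$ be a pair, and let $r\in\mathcal H_0^n$ have covariance $Z$ and be uncorrelated with $\zeta_0$. Then the control

$$v_k=\Gamma_k^\top\Big(W_0^+r+\sum_{i\le k}W_i^+(X_i-F_i)\zeta_i\Big) \tag{14}$$

gives $x_N=\sum_iX_i\zeta_i+r$ and $J=J^\circ+c(X,Z)$. Conversely, every control determines a pair with covariance $\operatorname{Cov}(x_N)$ such that $J\ge J^\circ+c(X,Z)$. If equality holds and $Z=0$, then the control is (14) with $r=0$.

*Proof.* The first claim follows by substitution in (11). For the converse, write $v_k=\sum_{i\le k}v_{k,i}$ with $v_{k,i}\in\mathcal H_i^p$. The vector $y_i=\sum_{k\ge i}\Gamma_kv_{k,i}$ takes values in $V_i$. Define

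$$X_i=F_i+\mathbb E[y_i\zeta_i^\top],\qquad r_i=y_i-(X_i-F_i)\zeta_i,\qquad Z=\sum_i\operatorname{Cov}(r_i).$$

Each $r_i$ takes values in $V_i$ and is uncorrelated with $\zeta_i$. By orthogonality and (12), $\operatorname{Cov}(x_N)=XX^\top+Z$ and

$$\sum_k\mathbb E|v_k|^2=\sum_i\sum_{k\ge i}\mathbb E|v_{k,i}|^2\ge\sum_i\mathbb E[y_i^\top W_i^+y_i]\ge c(X,Z).$$

Equality forces $v_{k,i}=\Gamma_k^\top W_i^+y_i$, and $Z=0$ forces $r_i=0$. ∎

A suitable $r$ always exists, because $\mathcal H_0$ is infinite-dimensional. Thus $\mathcal R$ is the set of covariances of pairs. The pairs with covariance $\Sigma$ form a compact set, so $c$ attains a minimum $c^*(\Sigma)$ on it. This proves Theorem 1 i). We call the minimizing pairs *optimal*.

The function $c^*$ is convex. Indeed, take pairs $(X,Z)$ and $(X',Z')$, and let $0\le t\le1$. The pair

$$\big((1-t)X+tX',\ \ (1-t)Z+tZ'+t(1-t)(X'-X)(X'-X)^\top\big)$$

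has the averaged covariance and, by (12), at most the averaged cost.

### B. Optimality Conditions on a Face

Let $(X,Z)$ have covariance $\Sigma$. If $m\in V_i^\perp$, then $X_l^\top m=F_l^\top m$ for $l\ge i$. Hence

$$m^\top M_i(\Sigma)m=\sum_{l<i}|X_l^\top m|^2+m^\top Zm, \tag{15}$$

and therefore

$$\mathcal N_i(\Sigma)=\{m\in V_i^\perp:\ Zm=0,\ X_l^\top m=0\text{ for all }l<i\}. \tag{16}$$

**Proposition 2.** Let $(X,Z)$ have covariance $\Sigma$, and let $\mathcal V=\mathcal V(\Sigma)$. The pair is optimal if and only if there is a symmetric $\Lambda$ such that

$$W_0^++\Lambda\succeq0\text{ on }\mathcal V,\qquad \operatorname{tr}[(W_0^++\Lambda)Z]=0, \tag{17a}$$

$$\operatorname{range}\big(W_i^+(X_i-F_i)+\Lambda X_i\big)\perp V_i\cap\mathcal V\quad\text{for all }i. \tag{17b}$$

If, in addition, $W_0^++\Lambda\succ0$ on $\mathcal V$, then $Z=0$ and the optimal control is unique.

*Proof.* Let $\mathcal P$ be the set of pairs $(X',Z')$ such that $Z'm=0$ and $X_l'^\top m=0$ for all $i$, all $m\in\mathcal N_i(\Sigma)$, and all $l<i$. By (16), $\mathcal P$ contains every pair with covariance $\Sigma$. Since $\mathcal N_i\perp V_l$ for $i\le l$, the set $\mathcal P$ is described by

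$$\operatorname{range}(X_l'-X_l)\subseteq V_l\cap\mathcal V,\qquad Z'\succeq0,\qquad \operatorname{range}Z'\subseteq\mathcal V.$$

Its covariances form the convex set

$$\mathcal R_\Sigma=\{\Sigma'\in\mathcal R:\mathcal N_i(\Sigma')\supseteq\mathcal N_i(\Sigma)\text{ for all }i\}.$$

For $\Sigma'\in\mathcal R_\Sigma$ and small $\varepsilon>0$, the inclusion of null spaces gives $(1+\varepsilon)M_i(\Sigma)-\varepsilon M_i(\Sigma')\succeq0$ on $V_i^\perp$. By Lemma 1, $\Sigma+\varepsilon(\Sigma-\Sigma')\in\mathcal R_\Sigma$. Thus every segment in $\mathcal R_\Sigma$ ending at $\Sigma$ can be prolonged, and $\Sigma$ is a relative interior point of $\mathcal R_\Sigma$ [16, Theorem 6.4].

A finite convex function has a subgradient at every relative interior point of its domain [16, Theorem 23.4]. Let $-\Lambda$ be a subgradient at $\Sigma$ of $c^*$ restricted to $\mathcal R_\Sigma$. Every optimal pair for $\Sigma$ then minimizes

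$$\mathcal L(X',Z')=c(X',Z')+\operatorname{tr}[\Lambda(X'X'^\top+Z')]$$

over $\mathcal P$. The first-order conditions for this minimum are (17).

Conversely, suppose (17) holds. By (12), $W_i^++\Lambda\succeq W_0^++\Lambda\succeq0$ on $V_i\cap\mathcal V$. So $\mathcal L$ is convex on $\mathcal P$ and is minimized at $(X,Z)$. Since $\mathcal L-c$ is constant on the pairs with covariance $\Sigma$, the pair is optimal. If $W_0^++\Lambda\succ0$ on $\mathcal V$, the minimizer of $\mathcal L$ is unique and has $Z=0$. Proposition 1 then gives uniqueness of the control. ∎

To prove optimality, it clearly suffices to verify (17) with any larger subspace in place of $\mathcal V$.

### C. Blind Chains and Uniqueness

**Proposition 3.** Suppose (17) holds and $W_0^++\Lambda$ is not positive definite on $\mathcal V$. Then there is a blind chain. If $\mathcal V=\mathbb R^n$, there is a constant one.

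*Proof.* Take a nonzero $y\in\mathcal V$ with $y^\top(W_0^++\Lambda)y=0$, and put $z=W_0^+y$. By (17a), the vector $m=z+\Lambda y$ is orthogonal to $\mathcal V$. Hence $m=\sum_{l=0}^Nm_l$ with $m_l\in\mathcal N_l$.

By (16), $\mathcal N_l\cap V_{l-1}^\perp\subseteq\mathcal N_{l-1}$. For $l=N,\dots,1$ in turn, absorb $m_l$ into $m_{l-1}$ whenever $m_l\in V_{l-1}^\perp$. Afterwards, each $m_l$ with $l\ge1$ is zero or lies in $V_l^\perp\setminus V_{l-1}^\perp$.

Since $W_0z=y\ne0$, there is a first index $j$ with $\Gamma_j^\top z\ne0$. For $i\le j$ we have $W_iz=y$, so $y\in V_i\cap\mathcal V$. Testing (17b) against $y$ gives $z^\top(X_i-F_i)+y^\top\Lambda X_i=0$. By (16), this reads

$$z^\top F_i=m^\top X_i=\sum_{l\le i}m_l^\top F_i.$$

The vectors $z_i=z-\sum_{l\le i}m_l$ therefore satisfy (a) and (b) of Definition 1. Since $m_l\perp V_j$ for $l\le j$, we also have $\Gamma_j^\top z_j=\Gamma_j^\top z\ne0$. If $\mathcal V=\mathbb R^n$, all $m_l$ vanish. ∎

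**Proposition 4.** If there is a blind chain, then some $\Sigma\in\mathcal R$ has more than one optimal control.

*Proof.* After truncating the chain, we may assume $\Gamma_k^\top z_k=0$ for $k<j$. Put $m_l=z_{l-1}-z_l$ for $1\le l\le j$. Since $m_l\perp V_l$, we have $\Gamma_k^\top z_0=\Gamma_k^\top z_k$ for $k\le j$. Thus $y=W_0z_0$ satisfies

$$y=W_iz_0\quad(i\le j),\qquad m_l^\top y=0,\qquad z_j^\top y=z_0^\top y>0.$$

Define

$$\mathcal V'=V_0\cap\{m_1,\dots,m_j\}^\perp,\qquad \Lambda=-\frac{z_jz_j^\top}{z_0^\top y}.$$

Then $y\in\mathcal V'$ and $\Lambda y=-z_j$. For $b\in\mathcal V'$ we have $z_j^\top b=z_0^\top b=y^\top W_0^+b$. The Cauchy–Schwarz inequality gives

$$b^\top(W_0^++\Lambda)b=b^\top W_0^+b-\frac{(y^\top W_0^+b)^2}{y^\top W_0^+y}\ge0,$$

with equality exactly when $b$ is a multiple of $y$.

Let $\mathcal X_i$ be the set of $X_i$ with $\operatorname{range}(X_i-F_i)\subseteq V_i$ and $m_l^\top X_i=0$ for $i<l\le j$. The nonzero $m_l$ with $l>i$ are linearly independent as functionals on $V_i$. Otherwise the one of largest index in a dependence would lie in $V_{l-1}^\perp$, contrary to (b). Hence $\mathcal X_i$ is a nonempty affine space. Its directions are the matrices with range in $V_i\cap\mathcal V'$.

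The function $\operatorname{tr}[(X_i-F_i)^\top W_i^+(X_i-F_i)+X_i^\top\Lambda X_i]$ is convex on $\mathcal X_i$. By (12), the null vectors of $W_i^++\Lambda$ on $V_i\cap\mathcal V'$ are multiples of $y$. We check that the function attains its minimum.

- If $i\le j$, its gradient is orthogonal to $y$ throughout $\mathcal X_i$, because
$$y^\top\big(W_i^+(X_i-F_i)+\Lambda X_i\big)=(z_0-z_j)^\top X_i-z_0^\top F_i=-z_i^\top F_i=0.$$
- If $i>j$ and $y\in V_i$, then $z_0^\top W_iz_0<z_0^\top y$ and $(z_0^\top y)^2\le(z_0^\top W_iz_0)(y^\top W_i^+y)$. Hence $y^\top(W_i^++\Lambda)y>0$. So the function is strictly convex for every $i>j$.

Choose minimizers $X_i$, and put $Z=yy^\top$ and $\Sigma=XX^\top+Z$. Then (17) holds with $\mathcal V'$ in place of $\mathcal V$. By (16), $m_l\in\mathcal N_l(\Sigma)$, so $\mathcal V(\Sigma)\subseteq\mathcal V'$ and the pair is optimal. Since $Z\ne0$, the choices $r$ and $-r$ in (14) give distinct optimal controls. ∎

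Propositions 2–4 prove Theorem 1 ii).

### D. Feedback Form of the Optimal Control

*Proof of Theorem 1 iii).* Let $(X,0)$ be the optimal pair, and let $\Lambda$ satisfy (17). By Proposition 3, $W_0^++\Lambda\succ0$ on $\mathcal V=\ker\Theta$.

Consider the noise-free regulator with terminal weight $\Lambda+t\Theta$, started from $x$ at time $k$. Up to a constant, its cost in the variables $v=(v_k,\dots,v_{N-1})$ is

$$\varphi(v)+t\,y^\top\Theta y,\qquad \varphi(v)=|v|^2+y^\top\Lambda y,\qquad y=\Psi(N,k)x+\sum_{l\ge k}\Gamma_lv_l.$$

The quadratic part of $\varphi$ is positive definite on the subspace where $y_v=\sum_l\Gamma_lv_l$ lies in $\mathcal V$. Indeed, it is at least $y_v^\top(W_0^++\Lambda)y_v$, and it equals $|v|^2$ if $y_v=0$.

Choose affine coordinates $(a,b)$ in which $a$ runs along this subspace and $y^\top\Theta y=|b|^2+\text{const}$. Eliminating $a$ shows that the cost is strictly convex for large $t$ and that its minimizer has $b=O(1/t)$. The minimizer therefore converges to the unique minimizer of $\varphi$ among the minimizers of $y^\top\Theta y$.

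By dynamic programming, strict convexity for every $k$ gives $S_k(t)\succ0$, and the first optimal input is $K_k(t)x$. Hence the gains converge, and the limit gains generate the limit minimizer from every $(k,x)$.

Now start at time $i$ from $E_i\xi$, where $\xi$ is any vector, so that $y$ ranges over $F_i\xi+V_i$. On this set, $|P_{\mathcal N_l}y|$ is constant for $l\le i$, and by (16) it vanishes at $X_i\xi$ for $l>i$. So $y^\top\Theta y$ is minimized exactly on $X_i\xi+(V_i\cap\mathcal V)$. By (17b), $X_i\xi$ minimizes

$$(y-F_i\xi)^\top W_i^+(y-F_i\xi)+y^\top\Lambda y$$

on that set. The limit minimizer is thus $v_l=\Gamma_l^\top W_i^+(X_i-F_i)\xi$. Summing over the sources, the feedback $u_k=K_k^*x_k$ generates (14) with $r=0$, which is the optimal control. ∎

*Proof of Corollary 1.* Write $A_k+B_kK_k^\circ=C_kA_k$, where $C_k=I-B_k(S_k^\circ)^{-1}B_k^\top\Pi_{k+1}^\circ$. Then $\det C_k=\det R_k/\det S_k^\circ\ne0$ and $C_kB_k=B_k(S_k^\circ)^{-1}R_k$.

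In the first case, $F_0$ is invertible. A blind chain would have $z_0=0$, and hence $z_j\in V_j^\perp$, which gives $\Gamma_j^\top z_j=0$. In the second case, $\operatorname{range}\Gamma_j\subseteq\operatorname{range}F_j$ for every $j$, which again gives $\Gamma_j^\top z_j=0$. So there is no blind chain. ∎

## IV. Dependence of the Optimal Control on the Target

In this section the boundary means are fixed, and we impose the following assumption.

**Assumption 1.** All $A_k$ are invertible, $\bar\Sigma_0\succ0$, and $V_0=\mathbb R^n$.

By Corollary 1, each $\Sigma\in\mathcal R$ has a unique optimal control $u^*(\Sigma)$. Denote its cost by $J^*(\Sigma)$ and its pair by $(X(\Sigma),0)$.

Let $\mathbb R^n=U_0\supsetneq\dots\supsetneq U_s$ be the distinct nonzero spaces among those $V_i$ for which $E_i\ne0$, and let $U_{s+1}=\{0\}$. *Group* $g$ is the set of sources $\mathcal I_g=\{i:E_i\ne0,\ V_i=U_g\}$. Let $\tau_g$ be the first index with $V_{\tau_g}=U_g$. The sources present before time $\tau_g$ are exactly those in groups $0,\dots,g-1$.

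**Theorem 2.** Under Assumption 1, the following are equivalent.

i) For $g=1,\dots,s$,

$$U_{g-1}\subseteq U_g+\sum_{i\in\mathcal I_g}\operatorname{range}\Phi_A(N,i)E_i. \tag{18}$$

ii) For every bounded $\mathcal B\subseteq\mathcal R$ there is a constant $C$ such that

$$\|u^*(\Sigma)-u^*(\Sigma')\|\le C\|\Sigma-\Sigma'\|^{1/2}\qquad\text{for all }\Sigma,\Sigma'\in\mathcal B.$$

iii) The map $u^*$ is continuous on $\mathcal R$.

iv) The function $J^*$ is continuous on $\mathcal R$.

The exponent cannot be improved at any boundary point. There is $c_0>0$ such that $\|u^*(\Sigma+tI)-u^*(\Sigma)\|\ge c_0\sqrt t$ for all $\Sigma\in\partial\mathcal R$ and $t>0$.

**Remark 4.** Condition (18) does not involve the cost weights. It holds if $\operatorname{range}B_k\subseteq\operatorname{range}D_k$ for all $k$, and in particular for matched or nonsingular noise. To see this, let $i'=\max\mathcal I_{g-1}$ and $i=\min\mathcal I_g$. For $i'\le k<i-1$ we have $D_k=0$, and hence $B_k=0$. Thus $U_{g-1}=U_g+\operatorname{range}\Phi_A(N,i)B_{i-1}$. In contrast, under the noise-range assumption of [7], condition (18) holds only when $s=0$.

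Define the margin

$$\rho(\Sigma)=\min\{m^\top M_i(\Sigma)m:\ 1\le i\le N,\ m\in V_i^\perp,\ |m|=1\}.$$

Then $\mathcal R=\{\rho\ge0\}$ and $\rho(\Sigma+tI)=\rho(\Sigma)+t$. The interior of $\mathcal R$ is $\{\rho>0\}$, and $\mathcal V(\Sigma)=\mathbb R^n$ there. The next two results are proved in Appendices B and C.

**Proposition 5.** Under Assumption 1, the map $\Sigma\mapsto X(\Sigma)$ is smooth on $\{\rho>0\}$. If (18) holds for all $g$, its derivative $\dot X$ in a symmetric direction $\dot\Sigma$ satisfies $\|\dot X\|\le C\|\dot\Sigma\|/\sqrt{\rho(\Sigma)}$, where $C$ is uniform on bounded sets of $\Sigma$.

**Proposition 6.** Under Assumption 1, if (18) fails for some $g$, then $c^*$ is not continuous on $\mathcal R$.

*Proof of Theorem 2.* By Proposition 1, $\|u^*(\Sigma)-u^*(\Sigma')\|$ is bounded above and below by constant multiples of $\|X(\Sigma)-X(\Sigma')\|$. The implications ii) ⇒ iii) ⇒ iv) are immediate, and iv) ⇒ i) is Proposition 6.

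Suppose i) holds. The pair $(X(\Sigma),tI)$ shows that $c^*(\Sigma+tI)\le c^*(\Sigma)+t\operatorname{tr}W_0^{-1}$. Every limit point of $X(\Sigma+tI)$ as $t\downarrow0$ is therefore optimal for $\Sigma$. By uniqueness, $X(\Sigma+tI)\to X(\Sigma)$.

Let $\delta=\|\Sigma-\Sigma'\|>0$. Integrate the bound of Proposition 5 along the polygon through $\Sigma$, $\Sigma+\delta I$, $\Sigma'+\delta I$, and $\Sigma'$. On its middle segment, $\rho\ge\delta$ by convexity of $\mathcal R$. Hence

$$\|X(\Sigma)-X(\Sigma')\|\le2C\sqrt n\int_0^\delta\frac{dt}{\sqrt t}+C\sqrt\delta=C(4\sqrt n+1)\sqrt\delta,$$

which is ii).

Finally, if $\Sigma\in\partial\mathcal R$, take a unit vector $m$ in some $\mathcal N_i(\Sigma)$. By (15), $\sum_{l<i}|X_l^\top m|^2$ equals $0$ at $\Sigma$ and $t$ at $\Sigma+tI$. Thus $\|X(\Sigma+tI)-X(\Sigma)\|\ge\sqrt t$. ∎

## V. Examples

**Example 1.** The numerical example of [7] has $N=30$, $\bar\Sigma_0\succ0$, and

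$$A=\begin{bmatrix}1&0.2\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.02\\0.2\end{bmatrix},\qquad D=\begin{bmatrix}0.4&0\\0.4&0.6\end{bmatrix}.$$

Since $\operatorname{range}AD\not\subseteq\operatorname{range}B$, it violates the noise-range assumption of [7, Theorem 1]. Corollary 1 gives a unique optimal feedback for every reachable target. Since $D$ is nonsingular, the estimate in Theorem 2 ii) also holds.

In the next two examples, $N=n=2$, $p=1$, $A_k=I$, $Q_k=0$, $R_k=1$, $D_1=0$, and the means are zero. The standard basis is $e_1,e_2$.

**Example 2 (uniqueness fails only on the boundary).** Let $E_0=B_0=e_1+e_2$, $D_0=e_2$, and $B_1=e_1$. There is no constant blind chain. By Propositions 2 and 3, every interior target has a unique optimal control. However, $z_0=e_1-e_2$, $z_1=e_1$ is a blind chain. Here

$$x_2=(e_1+e_2)(\zeta_0+u_0)+e_2\zeta_1+e_1u_1.$$

The target $\bar\Sigma_2=I$ forces $u_0=-\zeta_0$. Every zero-mean, unit-variance $u_1$ uncorrelated with $\zeta_1$ is then optimal, for instance $u_1=\pm\zeta_0$. No affine state feedback reaches this target, since $x_1=e_2\zeta_1$.

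**Example 3 (the optimal cost jumps).** Let $\bar\Sigma_0=I$, $B_0=e_2$, and $B_1=D_0=e_1$. This system satisfies all the system assumptions of [7, Theorem 1], but (18) fails. Every pair has $X_1=\beta e_1$ for a scalar $\beta$, and its cost is

$$\operatorname{tr}\Sigma+3-2(\operatorname{tr}X_0+\beta).$$

Take $\Sigma_\varepsilon=aa^\top$ with $a=e_1+\varepsilon e_2$. For $\varepsilon=0$, the maximum of $\operatorname{tr}X_0+\beta$ is $\sqrt2$, so $J^*=4-2\sqrt2$. For $\varepsilon\ne0$, the vector $X_1$ must be parallel to both $a$ and $e_1$, so $\beta=0$. Then $J^*=|a|^2+3-2|a|$, which tends to $2$ as $\varepsilon\to0$.

## VI. Concluding Remarks

For randomized causal controls, blind chains are the only obstruction to unique optimal covariance steering on the whole reachable set. In their absence, boundary targets are reached optimally by state feedback, and the unbounded part of the terminal Riccati weight is read directly from the target. Under Assumption 1, condition (18) decides between square-root continuity and a jump in the optimal cost. We have not determined the modulus of continuity for systems that have no blind chain but violate Assumption 1.

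## Appendix A

This appendix proves Lemma 1 by successive extensions, in the spirit of [17]. The proof uses Proposition 1 and (15), neither of which depends on the lemma.

*Proof of Lemma 1.* Necessity follows from (15). For sufficiency, we build a linear map $m\mapsto y(m)\in\bigoplus_l\mathcal H_l$ with $\mathbb E[y(m)^2]=m^\top\Sigma m$. We require the $\mathcal H_l$-component of $y(m)$ to be $m^\top F_l\zeta_l$ whenever $m\in V_l^\perp$.

On $V_0^\perp$, take $y(m)=\sum_lm^\top F_l\zeta_l$. Suppose $y$ has been defined on $V_i^\perp$, where $i<N$. Then

$$y'(m)=y(m)-\sum_{l>i}m^\top F_l\zeta_l$$

lies in $\bigoplus_{l\le i}\mathcal H_l$ and has variance $m^\top M_{i+1}(\Sigma)m$. This form is positive semi-definite on $V_{i+1}^\perp$. Hence $V_i^\perp$ has a complement in $V_{i+1}^\perp$ that is orthogonal to it with respect to the form. Define $y'$ on the complement so that it has the required variances, takes values in $\mathcal H_0$, and is orthogonal to $y'(V_i^\perp)$. This is possible because $\mathcal H_0$ is infinite-dimensional. The displayed formula then extends $y$ to $V_{i+1}^\perp$.

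At the last step we obtain a random vector with covariance $\Sigma$, whose $\mathcal H_i$-component $y_i$ satisfies $y_i-F_i\zeta_i\in V_i$ almost surely. It is the terminal state under the control $v_k=\Gamma_k^\top\sum_{i\le k}W_i^+(y_i-F_i\zeta_i)$. ∎

## Appendix B

This appendix proves Proposition 5. The difficulty is that $\Lambda$ becomes unbounded near $\partial\mathcal R$, at different rates in different directions. We construct an approximate solution of the linearized optimality conditions and bound its error by convexity.

*Step 1: Smoothness.* Suppose $W_0^{-1}+\Lambda\succ0$, and put $H=(W_0^{-1}+\Lambda)^{-1}$. Condition (17b) with $\mathcal V=\mathbb R^n$ determines $X$ as a smooth function of $\Lambda$, and $(X,0)$ is optimal for $\Sigma=XX^\top$. By Propositions 2 and 3, every interior target arises in this way. The matrix $X_0=HW_0^{-1}F_0$ is invertible. Differentiation gives

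$$\operatorname{range}\dot X_i\subseteq V_i,\quad \operatorname{range}\big((W_i^++\Lambda)\dot X_i+\dot\Lambda X_i\big)\perp V_i,\quad \dot XX^\top+X\dot X^\top=\dot\Sigma. \tag{19}$$

Thus $\operatorname{tr}(\dot\Lambda\dot\Sigma)=-2\sum_i\operatorname{tr}[\dot X_i^\top(W_i^++\Lambda)\dot X_i]$. If $\dot\Sigma=0$, then $\dot X=0$ and $\dot\Lambda X_0=0$, so $\dot\Lambda=0$. The inverse function theorem gives smoothness in $\Sigma$.

Now assume (18). Below, "bounded" and $O(\cdot)$ refer to constants that depend only on the problem data and on a bound for $\|\Sigma\|$. The matrices $X$ and $H=X_0F_0^{-1}W_0$ are bounded.

*Step 2: A bounded triangular factor.* Choose orthonormal coordinates, divided into blocks $0,\dots,s$, such that $U_g$ is spanned by blocks $g,\dots,s$. A superscript $(h)$ denotes row block $h$, and $(<h)$ denotes all earlier row blocks. Factor

$$H=L\Delta L^\top,\qquad \Delta=\operatorname{blkdiag}(\Delta_0,\dots,\Delta_s)\succ0,$$

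where $L$ is block lower triangular with identity diagonal blocks. Let $L_h$ be its block columns. Each $\Delta_h\preceq H_{hh}$ is bounded, and so is $H_g=\sum_{h\ge g}L_h\Delta_hL_h^\top\preceq H$.

Let $b$ be the bounded matrix with blocks $b_i=W_0^{-1}X_i-W_i^+(X_i-F_i)$. Put $Y=L^{-1}X$ and $T=L^\top b$. Condition (17b) says that $\operatorname{range}(H^{-1}X_i-b_i)\perp U_g$ for $i\in\mathcal I_g$. Testing it against $L_h$ for $h\ge g$ gives

$$Y^{(h)}\pi_h=\Delta_hT^{(h)}\pi_h, \tag{20}$$

where $\pi_h$ is the diagonal projection onto the columns of groups $0,\dots,h$.

Let $e$ be a coordinate vector in block $g-1$, where $1\le g\le s$. By (8) and (18), there is a fixed vector $a_e$, supported on the columns of group $g$, such that $Xa_e\in e+U_g$. Then $Ya_e\in e+U_g$, and (20) gives

$$Xa_e=Le+H_gba_e.$$

Hence $Le$ is bounded. Since $L_s$ is constant and $\det L=1$, the matrices $L$, $L^{-1}$, $Y$, and $T$ are bounded.

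*Step 3: Uniform rank bounds.* Define

$$P_h=Y^{(<h)}\pi_h,\quad T_h=T^{(h)}\pi_h,\quad \tilde T_h=T_h-T_hP_h^\top(P_hP_h^\top)^{-1}P_h,\quad \Omega_h=\tilde T_h\tilde T_h^\top,$$

where terms containing $P_0$ are omitted. The matrix $P_h$ maps the fixed vectors $a_e$, for $e$ in blocks $0,\dots,h-1$, to the columns of a bounded unit lower triangular matrix. Thus $P_h$ has a bounded right inverse, and $(P_hP_h^\top)^{-1}$ exists and is bounded.

For a unit vector $e$ in block $h$, let $a$ be supported on source $0$, where it equals $F_0^{-1}W_0L^{-\top}e$. This vector is bounded. Since $b_0=W_0^{-1}F_0$, we have $Ta=e$ and $Ya=\Delta e$. Hence $P_ha=0$ and $\tilde T_ha=e$. It follows that $\Omega_h$ and $\Omega_h^{-1}$ are bounded.

Let $d$ be the smallest eigenvalue of $\Delta$, with a unit eigenvector $e$ in block $h$. The vector $m=L^{-\top}e$ lies in $U_{h+1}^\perp$ and has $|m|\ge1$. By (20), $m^\top X\pi_h=d\,e^\top T_h$. Applying (15) at time $\tau_{h+1}$ gives $\rho(\Sigma)=O(d^2)$.

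It therefore suffices to show that $\dot X=O(\kappa)$, where $\kappa=\|\dot\Sigma\|/d$. Since $d$ is bounded, $\dot\Sigma=O(\kappa)$.

*Step 4: An approximate derivative.* Put $\hat\Sigma=L^{-1}\dot\Sigma L^{-\top}$. We solve

$$GY^\top+YG^\top=\hat\Sigma \tag{21}$$

one row block at a time, in the form $G^{(h)}=\alpha_hP_h+\Upsilon_h\tilde T_h$ with $\Upsilon_h$ symmetric. Suppose $G^{(<h)}=O(\kappa)$ has been found. Since $\tilde T_hP_h^\top=0$, the blocks of (21) to the left of the diagonal read

$$\alpha_hP_hP_h^\top=\hat\Sigma_{h,<h}-Y^{(h)}(G^{(<h)})^\top.$$

This determines $\alpha_h=O(\kappa)$. Put $\beta=\alpha_hP_hT_h^\top=O(\kappa)$. By (20), the diagonal block reads

$$\Upsilon_h\Omega_h\Delta_h+\Delta_h\Omega_h\Upsilon_h=\hat\Sigma_{hh}-\beta\Delta_h-\Delta_h\beta^\top.$$

Multiply on both sides by $\Omega_h^{1/2}$, and use an orthonormal eigenbasis of $\Omega_h^{1/2}\Delta_h\Omega_h^{1/2}$. Its eigenvalues $\lambda_j$ satisfy $1/\lambda_j=O(1/d)$. With $\sigma=\Omega_h^{1/2}\hat\Sigma_{hh}\Omega_h^{1/2}$ and $\hat\beta=\Omega_h^{1/2}\beta\Omega_h^{-1/2}$, the solution is

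$$\big(\Omega_h^{1/2}\Upsilon_h\Omega_h^{1/2}\big)_{jk}=\frac{\sigma_{jk}-\hat\beta_{jk}\lambda_k-\lambda_j\hat\beta_{kj}}{\lambda_j+\lambda_k}=O(\kappa).$$

By induction, (21) has a solution $G=O(\kappa)$. Its rows can be rewritten as $G^{(h)}=\gamma_hP_h+\Upsilon_hT_h$, with $\gamma_h,\Upsilon_h=O(\kappa)$.

Define a symmetric matrix $\Xi$ by $\Xi_{h,<h}=-\Delta_h^{-1}\gamma_h$ and $\Xi_{hh}=-\Delta_h^{-1}\Upsilon_h\Delta_h^{-1}$. Let $\gamma_{l,h}$ be block column $h$ of $\gamma_l$. By (20), all inverse factors cancel in the expression

$$(\Delta^{-1}G+\Xi Y)^{(h)}\pi_h=-\sum_{l>h}\gamma_{l,h}^\top T^{(l)}\pi_h=O(\kappa). \tag{22}$$

*Step 5: The error.* Let $\mathcal E=LG-\dot X$, and let $G_i,\mathcal E_i$ be the column blocks belonging to source $i$. Since $G^{(h)}=G^{(h)}\pi_h$, we have $\operatorname{range}\mathcal E_i\subseteq V_i$. Equivalently, row block $h$ of $L^{-1}\mathcal E$ is supported on groups $0,\dots,h$.

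By (19) and (21), $\mathcal EX^\top$ is skew-symmetric. Hence $\operatorname{tr}(\mathcal E^\top SX)=0$ for every symmetric $S$. Using this with $S=\dot\Lambda$ in (19), and then with $S=L^{-\top}\Xi L^{-1}$, we obtain

$$\begin{aligned}\sum_i\operatorname{tr}[\mathcal E_i^\top(W_i^++\Lambda)\mathcal E_i]&=\sum_i\operatorname{tr}[\mathcal E_i^\top(W_i^++\Lambda)LG_i]\\&=\sum_i\operatorname{tr}[\mathcal E_i^\top(W_i^+-W_0^{-1})LG_i]+\operatorname{tr}[(L^{-1}\mathcal E)^\top(\Delta^{-1}G+\Xi Y)].\end{aligned}$$

By (22), the right-hand side is $O(\kappa)\|\mathcal E\|$. By (12), the left-hand side is at least $\|\mathcal E\|^2/\|H\|$. Hence $\mathcal E=O(\kappa)$, and $\dot X=LG-\mathcal E=O(\kappa)$. ∎

## Appendix C

This appendix proves Proposition 6.

Suppose (18) fails at $g$. By (8), there are $z\in U_g^\perp$ and $f\in U_{g-1}$ such that $z^\top f=1$ and $z^\top F_i=0$ for $i\in\mathcal I_g$. Every pair then has $z^\top X_i=0$ in group $g$, and $z^\top X_i=z^\top F_i$ in later groups.

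Choose $e\in U_{g+1}^\perp\setminus U_g^\perp$. Call a pair *special* if $Zz=0$, $z^\top X_i=0$ in all groups before $g$, and $e^\top X_i=0$ in group $g$.

*Step 1: A criterion for discontinuity.* Suppose $\Sigma$ is the covariance of a special pair, but $e^\top X_i(\Sigma)\ne0$ for some $i\in\mathcal I_g$. For small $\varepsilon\ne0$, put

$$m_\varepsilon=z+\varepsilon e,\qquad C_\varepsilon=I-\frac{\varepsilon fe^\top}{m_\varepsilon^\top f},$$

so that $m_\varepsilon^\top C_\varepsilon=z^\top$. In the special pair, multiply the blocks of the groups before $g$ by $C_\varepsilon$, and replace $Z$ by $C_\varepsilon ZC_\varepsilon^\top$. Since $f\in U_{g-1}$, the result is a pair. Its covariance $\Sigma_\varepsilon$ tends to $\Sigma$.

By (16), $m_\varepsilon\in\mathcal N_{\tau_{g+1}}(\Sigma_\varepsilon)$. Therefore every pair with covariance $\Sigma_\varepsilon$ has $m_\varepsilon^\top X_i=0$, and hence $e^\top X_i=0$, in group $g$. Every limit point of $X(\Sigma_\varepsilon)$ is thus feasible for $\Sigma$ and different from $X(\Sigma)$. By uniqueness and compactness,

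$$\liminf_{\varepsilon\to0}c^*(\Sigma_\varepsilon)>c^*(\Sigma).$$

*Step 2: A target that meets the criterion.* Since $z\notin U_{g-1}^\perp$ and $e\notin U_g^\perp$, there is a special pair $(\hat X,\hat Z)$ with $\hat Z=P_{z^\perp}$. Let $\Sigma$ be its covariance. By (16), $z\in\mathcal N_{\tau_g}(\Sigma)$ and $\mathcal V(\Sigma)=z^\perp$. Let $X=X(\Sigma)$, and let $\Lambda$ satisfy (17). By Proposition 3, $W_0^{-1}+\Lambda\succ0$ on $z^\perp$.

For $\Lambda'$ near $\Lambda$, let $X'$ be the unique solution of (17b), with multiplier $\Lambda'$ and $\mathcal V=z^\perp$, that satisfies $\operatorname{range}(X_i'-X_i)\subseteq V_i\cap z^\perp$. It depends smoothly on $\Lambda'$. Put $\Sigma'=X'X'^\top$. By (16), $\mathcal V(\Sigma')\subseteq z^\perp$, so Proposition 2 gives $X'=X(\Sigma')$.

Fix $i\in\mathcal I_g$. Since $V_i\subseteq z^\perp$, condition (17b) gives $X_i'=(I+W_i\Lambda')^{-1}F_i\ne0$. The derivative of $e^\top X_i'$ at $\Lambda$ in the direction $\dot\Lambda$ is

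$$-e^\top(I+W_i\Lambda)^{-1}W_i\,\dot\Lambda\,X_i.$$

The matrix $(I+W_i\Lambda)^{-1}W_i$ has range $U_g$, which is not orthogonal to $e$. So this derivative is nonzero for some symmetric $\dot\Lambda$. We may therefore take $\Lambda'$ arbitrarily close to $\Lambda$ with $e^\top X_i'\ne0$.

It remains to find a special pair with covariance $\Sigma'$. Let $X_l''=\hat X_l$ in groups $0,\dots,g$, and $X_l''=\hat X_l+X_l'-X_l$ in later groups. Put $Z''=\Sigma'-X''X''^\top$. Summing over the later groups,

$$Z''z=\sum_l(X_l'-X_l'')F_l^\top z=\sum_l(X_l-\hat X_l)F_l^\top z=\Sigma z-\Sigma z=0.$$

Moreover, $Z''\to P_{z^\perp}$ as $\Lambda'\to\Lambda$, so $Z''\succeq0$ for $\Lambda'$ close enough to $\Lambda$. Then $(X'',Z'')$ is special, and Step 1 shows that $c^*$ is discontinuous at $\Sigma'$. ∎
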